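# The spectrum of the truncated SPIKE preconditioner for positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated SPIKE algorithm replaces the solution of a banded system $Ax=f$ by a vector $Zf$. Its error analysis rests on diagonal dominance. We consider instead symmetric positive definite matrices with half bandwidth $k$ and condition number at most $\kappa$, divided into any number of partitions of dimension at least $qk$, where $q\ge2$. Assuming exact arithmetic, we determine for every $k\ge2$ the smallest closed interval which contains the eigenvalues of $ZA$ for all such matrices. The interval lies in $(0,3)$, and the constant 3 cannot be reduced. The relative error in the energy norm is at most $2r^q$, where $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $k\ge2$ iterative refinement can diverge, and we find the exact condition number beyond which this is possible. It is asymptotic to $(2q/\ln2)^2$ as $q\to\infty$.

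## 1. Introduction

A matrix $A=[a_{ij}]$ has half bandwidth $k$ if $a_{ij}=0$ for $|i-j|>k$. Given $\kappa>1$ and integers $q\ge2$ and $k\ge1$, let $\mathcal C(\kappa,q,k)$ be the class of real symmetric positive definite matrices with half bandwidth $k$ and $\kappa_2(A)\le\kappa$, each divided into $p\ge2$ consecutive partitions of dimension at least $qk$. The number $p$ is unrestricted.

The truncated SPIKE algorithm of Polizzi and Sameh [12] returns an approximation $y=Zf$ to the solution of $Ax=f$. Mikkelsen and Manguoglu [11] proved that if $A$ is diagonally dominant by rows with degree $d>1$, then the discarded part of the reduced system has infinity norm at most $d^{-q}$, and that this bound is tight. However, one of their test matrices is positive definite but not strictly diagonally dominant, and the algorithm still solves it accurately on 128 partitions. This suggests a question about the operator $Z$ itself: *exactly how far can the eigenvalues of $ZA$ be from 1 when $A$ is positive definite?*

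In section 2 we derive a formula for $Z$. In section 3 we prove that the eigenvalues lie in an interval $[\lambda_-,\lambda_+]\subset(0,3)$ which depends only on $\kappa$ and $q$, and that both endpoints are optimal for every $k\ge2$. Section 4 contains the consequences for the error, for iterative refinement, and for preconditioning. In section 5 we evaluate the bounds for two examples, including the test matrix just mentioned.

The SPIKE algorithms go back to Sameh and Kuck [13], and Lawrie and Sameh [7] treated positive definite systems. Sun [16] studied truncation for diagonally dominant tridiagonal Toeplitz matrices. After [11], tight estimates were obtained by Mikkelsen [9] for the truncated reduced system as a preconditioner, and by Mikkelsen and Kågström [10] for incomplete cyclic reduction. Both assume strict diagonal dominance. Li, Serban, and Negrut [8] use the truncated algorithm as a preconditioner without that assumption, on experimental grounds. Spring, Polizzi, and Sameh [14] have developed low-rank variants. We know of no earlier tight bounds for the class $\mathcal C(\kappa,q,k)$.

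Exponential decay of the spikes at the Chebyshev rate follows from the work of Demko, Moss, and Smith [3], and we use their argument in Lemma 3.2. Decay estimates alone do not locate the endpoints. Our main step is an identity, Lemma 3.4, which makes $Z$ a monotone function of the coupling between the two ends of each partition. It reduces the problem to a scalar one without any loss.

Throughout the paper we use the parameters

$$
\theta=\frac{\kappa+1}{\kappa-1},\qquad \sigma=\sqrt{\theta^2-1},\qquad r=\theta-\sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\mathcal T_{q-1}(\theta)=\frac{r^{q-1}+r^{1-q}}2,
$$

where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$. Note that $\theta+\sigma=1/r$ and $\tau\ge\theta>1$. We write $G\preceq H$ if $H-G$ is positive semidefinite.

## 2. The algorithm

Let $A\in\mathcal C(\kappa,q,k)$, and let $D=\operatorname{diag}(A_1,\dots,A_p)$ be its main block diagonal. The last $k$ rows of partition $i$ are coupled to the first $k$ columns of partition $i+1$ by a $k$ by $k$ matrix $B_i$. The spikes and the modified right-hand side are

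$$
V_i=A_i^{-1}\begin{bmatrix}0\\B_i\end{bmatrix},\qquad W_i=A_i^{-1}\begin{bmatrix}B_{i-1}^T\\0\end{bmatrix},\qquad g=D^{-1}f.
$$

Superscripts $(t)$ and $(b)$ denote the top and bottom $k$ rows. The algorithm solves the truncated reduced system

$$
\begin{bmatrix}I&V_i^{(b)}\\W_{i+1}^{(t)}&I\end{bmatrix}
\begin{bmatrix}\tilde x_i^{(b)}\\ \tilde x_{i+1}^{(t)}\end{bmatrix}
=\begin{bmatrix}g_i^{(b)}\\g_{i+1}^{(t)}\end{bmatrix},\qquad i=1,\dots,p-1, \tag{2.1}
$$

and then computes $y$ from

$$
A_iy_i=f_i-\begin{bmatrix}B_{i-1}^T\\0\end{bmatrix}\tilde x_{i-1}^{(b)}-\begin{bmatrix}0\\B_i\end{bmatrix}\tilde x_{i+1}^{(t)},\qquad i=1,\dots,p, \tag{2.2}
$$

with undefined terms omitted. We assume that all these systems are solved exactly.

Write $J=A-D=J_o+J_e$, where $J_o$ contains the blocks $B_i$ and $B_i^T$ with $i$ odd, and $J_e$ those with $i$ even. The matrices $A_o=D+J_o$ and $A_e=D+J_e$ are direct sums of principal submatrices of $A$, so they are positive definite.

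**Lemma 2.1.** *The systems (2.1) are nonsingular, and $y=Zf$, where*

$$
Z=A_o^{-1}+A_e^{-1}-D^{-1}. \tag{2.3}
$$

*Proof.* The $i$th system in (2.1) is the exact reduced system for the principal submatrix of $A$ on partitions $i$ and $i+1$. Its determinant is the determinant of that submatrix divided by $\det A_i\det A_{i+1}$, which is positive. Its solution consists of the corresponding components of $u=A_o^{-1}f$ if $i$ is odd, and of $v=A_e^{-1}f$ if $i$ is even. Hence (2.2) reads
$$
Dy=f-J_ou-J_ev=Du+Dv-f.\qquad\square
$$

Thus $Z$ is the sum of the inverses on all pairs of adjacent partitions, minus the inverses on their overlaps. This is the local inverse formula of Dym and Gohberg [4] and Johnson and Lundquist [5]. It shows that the algorithm inverts the maximum determinant completion of the block tridiagonal part of $A$, which is known to be positive definite. Strang and MacNamara [15] survey the formula and suggest using it for preconditioning. It can also be regarded as a block version of the factorized approximate inverse of Kolotilina and Yeremin [6]. Our proofs use only (2.3).

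By (2.3), a congruence which is block diagonal with respect to the partitions changes $ZA$ by a similarity transformation.

## 3. The matrix $ZA$

In this section we bound the eigenvalues of $ZA$ and then show that the bounds are tight. We begin by defining them. Let

$$
w(\lambda)=\frac{\theta(3-\lambda)}2-\sigma\sqrt\lambda,
$$

and consider the equation

$$
w(\lambda)^2+\lambda-1=\tau|\lambda-1|. \tag{3.1}
$$

The function $w$ decreases from $w(1)=r>0$ to $w(3)<0$. Therefore there is a unique $\lambda_+\in(1,3)$ such that

$$
w(\lambda_+)=\sqrt{(\tau-1)(\lambda_+-1)}. \tag{3.2}
$$

It is the smallest root of (3.1) which exceeds 1.

For $|\beta|\le1$ and $|\xi|\le1/\theta$, let

$$
h_\beta(\xi)=\frac{1-\theta^2\xi^2}{1+\beta\theta\xi},\qquad
F(\beta,\xi)=\frac{\xi^2h_\beta(\xi)}{(\tau-1)(1+\xi)+(2+\xi)h_\beta(\xi)},
$$

where $h_{\pm1}(\xi)=1\mp\theta\xi$. Define

$$
\lambda_-=1-\inf_{|\beta|\le1}\ \sup_{|\xi|<1/\theta}F(\beta,\xi). \tag{3.3}
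$$

The function $F$ is continuous in $\xi$. For $0<|\xi|<1/\theta$ it is positive and continuous in $\beta$, increasing if $\xi<0$ and decreasing if $\xi>0$. Moreover,

$$
F(\beta,\xi)\le\frac{\xi^2}{2+\xi}\le\frac1{\theta(2\theta-1)}<1. \tag{3.4}
$$

It follows that $0<\lambda_-<1$. Theorem 3.10 shows that $\lambda_-$ is also a root of (3.1) when the partitions are large enough.

Let $H$ be symmetric and block tridiagonal, with block diagonal part $H_0$. We call $H$ *$\theta$-dominant* if

$$
H_0\pm\theta(H-H_0)\succeq0.
$$

Such a matrix is positive semidefinite, and sums of such matrices are $\theta$-dominant. If $\Sigma=\operatorname{diag}(I,-I,I,\dots)$, then $\Sigma H\Sigma=2H_0-H$, so the condition is equivalent to

$$
(\theta-1)\Sigma H\Sigma\preceq(\theta+1)H. \tag{3.5}
$$

The first lemma is a form of Wielandt's inequality.

**Lemma 3.1.** *If $H$ is positive definite and $\kappa_2(H)\le\kappa$, then $H$ is $\theta$-dominant. If $H$ is $\theta$-dominant and $H_0$ is positive definite, then the eigenvalues of $H_0^{-1/2}HH_0^{-1/2}$ lie in $[1-1/\theta,1+1/\theta]$, so its condition number is at most $\kappa$.*

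*Proof.* We have $\Sigma H\Sigma\preceq\|H\|_2I\preceq\kappa H$, which is (3.5). The second statement is immediate from the definition. $\square$

**Lemma 3.2.** *Let $K$ be $\theta$-dominant with $q$ diagonal blocks. If $q>2$, assume that its principal submatrix on blocks $2,\dots,q-1$ is positive definite. Then the Schur complement $N$ of $K$ on blocks $1$ and $q$ is $\tau$-dominant.*

*Proof.* By considering $K+\delta I$ and letting $\delta\downarrow0$, we may assume that $K_0$ is positive definite. After block scaling, $K_0=I$.

Let $\varphi(z)=\mathcal T_{q-1}(\theta(1-z))/\tau$. Then $\varphi(0)=1$, and $\|\varphi(K)\|_2\le1/\tau$ by Lemma 3.1. The matrix $K^{-1}(I-\varphi(K))$ is a polynomial of degree $q-2$ in $K$, so its $(1,q)$ block vanishes. If $a$ and $b$ are supported on blocks $1$ and $q$, respectively, then

$$
|a^TK^{-1}b|=|a^TK^{-1/2}\varphi(K)K^{-1/2}b|\le\tau^{-1}(a^TK^{-1}a)^{1/2}(b^TK^{-1}b)^{1/2}.
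$$

The four corner blocks of $K^{-1}$ form $N^{-1}$, so $N^{-1}$ is $\tau$-dominant. Write this in the form (3.5), invert both sides, and conjugate by $\Sigma$. The result is the same inequality for $N$. $\square$

Divide each partition of $A$ into $q$ consecutive *subblocks* of dimension at least $k$. Then $A$ is block tridiagonal with respect to the $pq$ subblocks. We call the first and last subblocks of a partition its *ends*, and the others *interior*.

Let $\hat A,\hat A_o,\hat A_e,\hat D$ be the Schur complements of $A,A_o,A_e,D$ on the ends. Since $J$ is supported on the ends, one and the same congruence eliminates the interior from all four matrices. Hence $\hat A=\hat D+\hat J$, where $\hat J$ is the restriction of $J$, and likewise for $\hat A_o$ and $\hat A_e$. It also follows that

$$
ZA\ \text{ is similar to }\ \operatorname{diag}(I,\hat Z\hat A),\qquad \hat Z=\hat A_o^{-1}+\hat A_e^{-1}-\hat D^{-1}. \tag{3.6}
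$$

Let $\Gamma$ be the part of $\hat D$ which couples the two ends of each partition to one another.

**Lemma 3.3.** *There is a symmetric matrix $N$ such that*

$$
0\preceq N\preceq\hat D\pm\theta\hat J\qquad\text{and}\qquad-\frac N{\tau-1}\preceq\Gamma\preceq\frac N{\tau+1}.
$$

*Proof.* Let $A_{jl}$ denote the subblocks of $A$, and let $A_0=\operatorname{diag}(A_{jj})$. By Lemma 3.1 the matrix $H=A_0+\theta(A-A_0)$ is positive semidefinite. Hence there are splittings $A_{jj}=L_j+R_j$, with $L_j,R_j\succeq0$, such that

$$
\begin{bmatrix}R_j&\theta A_{j,j+1}\\ \theta A_{j+1,j}&L_{j+1}\end{bmatrix}\succeq0,\qquad j=1,\dots,pq-1. \tag{3.7}
$$

This is a special case of the decomposition in [1]. If $H$ is definite, take its block bidiagonal Cholesky factorization $H=U^TU$ and set $L_1=0$, $R_j=U_{jj}^TU_{jj}$, and $L_{j+1}=U_{j,j+1}^TU_{j,j+1}$. In general, apply this to $H+\delta I$ and pass to a convergent subsequence as $\delta\downarrow0$.

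Form $K_i$ from $A_i$ by subtracting the term $L_j$ of its first subblock and the term $R_j$ of its last subblock. By (3.7), $K_i$ is a sum of $\theta$-dominant matrices. Its interior is that of $A_i$, so its Schur complement $N_i$ is $\tau$-dominant by Lemma 3.2.

The matrix $N=\operatorname{diag}(N_1,\dots,N_p)\succeq0$ has the same off-diagonal subblocks as $\hat D$. Therefore $N-\Gamma\pm\tau\Gamma\succeq0$, which is the second assertion.

Finally, $\hat D-N$ consists of the subtracted terms. Thus $\hat D-N\pm\theta\hat J$ is the direct sum of $L_1$, $R_{pq}$, and the matrices (3.7) at the partition lines, up to the signs of their off-diagonal blocks. It is therefore positive semidefinite. $\square$

For a symmetric matrix $G$ define

$$
\mathcal K(G)=\begin{bmatrix}\hat A-G&G\\G&\hat D-G\end{bmatrix},\qquad
\mathcal Z(G)=\begin{bmatrix}I&I\end{bmatrix}\mathcal K(G)^{-1}\begin{bmatrix}I\\I\end{bmatrix}-\hat D^{-1}.
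$$

Here $\hat A$ and $\hat D$ remain fixed as $G$ varies.

**Lemma 3.4.** *The matrix $\mathcal K(\Gamma)$ is positive definite, and $\hat Z=\mathcal Z(\Gamma)$. If $G\preceq G'$ and $\mathcal K(G')$ is positive definite, then $\mathcal Z(G)\preceq\mathcal Z(G')$.*

*Proof.* Give the first end of partition $i$ the label $i-1$, and its last end the label $i$. Let $\Pi$ and $\Pi'$ be the coordinate projections onto the odd and even labels. Then $\hat D-\Gamma$ commutes with $\Pi$, and

$$
\hat J_o=\Pi\hat J\Pi,\qquad \hat J_e=\Pi'\hat J\Pi',\qquad \Gamma=\Pi\Gamma\Pi'+\Pi'\Gamma\Pi.
$$

Given $u$ and $v$, exchange their even components by setting $a=\Pi u+\Pi'v$ and $b=\Pi v+\Pi'u$. We obtain

$$
\begin{aligned}
u^T\hat A_ou+v^T\hat A_ev
&=a^T(\hat D-\Gamma+\hat J)a+b^T(\hat D-\Gamma)b+2a^T\Gamma b\\
&=\begin{bmatrix}a\\b\end{bmatrix}^T\mathcal K(\Gamma)\begin{bmatrix}a\\b\end{bmatrix}.
\end{aligned}
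$$

Thus $\mathcal K(\Gamma)$ is obtained from $\operatorname{diag}(\hat A_o,\hat A_e)$ by a symmetric permutation which fixes every vector of the form $(f,f)$. This proves the first statement.

The quadratic form of $\mathcal K(G)-\mathcal K(G')$ is $(a-b)^T(G'-G)(a-b)\ge0$. The second statement follows by inversion. $\square$

There is a congruence which takes $\hat D$ to $I$ and $\hat J$ to a diagonal matrix $X$. We apply it also to $N$ and $\Gamma$, and keep their names. The eigenvalues of $\mathcal Z(\Gamma)\hat A$ do not change, and now

$$
\hat A=I+X,\qquad0\preceq N\preceq I\pm\theta X.
$$

In particular, the diagonal entries of $X$ lie in $[-1/\theta,1/\theta]$. The matrix $N$ need not commute with $X$. We bound it by a weighted harmonic mean [2] of $I+\theta X$ and $I-\theta X$, which does.

**Lemma 3.5.** *We have $N\preceq h_\beta(X)$ for every $\beta\in[-1,1]$.*

*Proof.* This is clear for $\beta=\pm1$. Otherwise let $\alpha=(1-\beta)/2$. Given $z$, let $z_\pm=(I\mp\theta X)(I+\beta\theta X)^{-1}z$. Then $z=\alpha z_++(1-\alpha)z_-$, and by convexity

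$$
z^TNz\le\alpha z_+^T(I+\theta X)z_++(1-\alpha)z_-^T(I-\theta X)z_-=z^Th_\beta(X)z.\qquad\square
$$

The next lemma selects the weight $\beta$.

**Lemma 3.6.** *Let $\lambda\ne1$ be a positive root of (3.1). Put $\eta=\lambda-1$ and $s=\operatorname{sign}\eta$, and suppose that*

$$
0<w(\lambda)<\frac1\theta-\frac{|\eta|}2. \tag{3.8}
$$

*Then there is a $\beta\in(-1,1)$ such that*

$$
\xi^2h_\beta(\xi)\le|\eta|\bigl[(\tau+s)(1+\xi)-s(2+\xi)h_\beta(\xi)\bigr],\qquad|\xi|\le1/\theta, \tag{3.9}
$$

*with equality at two points $-1/\theta<\xi_1<0<\xi_2<1/\theta$. The root $\lambda_+$ always satisfies (3.8).*

*Proof.* Write $w=w(\lambda)$ and define

$$
Q(\xi)=\theta\xi^2+\tfrac12\theta\eta\xi-w,\qquad
P(\xi)=Q(\xi)^2+(1-\theta^2\xi^2)\bigl(\xi^2+\eta(2+\xi)\bigr).
$$

By (3.8), $Q(0)<0<Q(\pm1/\theta)$. Hence $Q$ has zeros $\xi_1$ and $\xi_2$ in the stated intervals.

The terms of degree 4 and 3 in $P$ cancel. Since $Q(-1)=\sigma\sqrt\lambda$, we have $P(-1)=0$. By (3.1), $P(0)=w^2+2\eta=|\eta|(\tau+s)>0$. Therefore

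$$
P(\xi)=|\eta|(\tau+s)(1+\xi)(1+\beta\theta\xi)
$$

for some real $\beta$, and $P(\pm1/\theta)=Q(\pm1/\theta)^2>0$ gives $|\beta|<1$. Dividing by $1+\beta\theta\xi$, we see that the right side of (3.9) exceeds the left side by $Q(\xi)^2/(1+\beta\theta\xi)$.

For $\lambda=\lambda_+$ we have $w>0$ by (3.2), and

$$
\frac1\theta-\frac\eta2-w=\sigma\Bigl(\sqrt\lambda-\frac\sigma\theta\Bigr)+\frac{(\theta-1)\eta}2>0.\qquad\square
$$

**Theorem 3.7.** *Let $A\in\mathcal C(\kappa,q,k)$. Then $Z$ is symmetric positive definite, and the eigenvalues of $ZA$ lie in $[\lambda_-,\lambda_+]\subset(0,3)$.*

*Proof.* By (3.6) and Lemma 3.4 it suffices to consider $\mathcal Z(\Gamma)\hat A$. If $G$ is diagonal, then $\mathcal K(G)$ splits into 2 by 2 matrices

$$
\begin{bmatrix}1+\xi-\gamma&\gamma\\\gamma&1-\gamma\end{bmatrix}
\quad\text{with determinant}\quad\Delta=1+\xi-\gamma(2+\xi),
$$

where $\xi$ and $\gamma$ are corresponding diagonal entries of $X$ and $G$. When these determinants are nonzero, direct computation shows that $\mathcal Z(G)\hat A$ is diagonal, with entries

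$$
1+\gamma\xi^2/\Delta. \tag{3.10}
$$

First let $G=-h_\beta(X)/(\tau-1)$, where $|\beta|\le1$. Lemmas 3.3 and 3.5 give $G\preceq\Gamma$, so $\mathcal Z(G)\preceq\mathcal Z(\Gamma)$. The numbers (3.10) equal $1-F(\beta,\xi)$. Since $\beta$ is arbitrary, every eigenvalue is at least $\lambda_->0$. In particular, the symmetric matrix $Z$ is positive definite.

Next take $\beta$ from Lemma 3.6 with $\lambda=\lambda_+$, and let $G=h_\beta(X)/(\tau+1)\succeq\Gamma$. Inequality (3.9) becomes

$$
\gamma\xi^2\le(\lambda_+-1)\Delta.
$$

This gives $\Delta>0$ when $\gamma\xi^2>0$. If $\gamma=0$, then $\Delta=1+\xi>0$. If $\xi=0$, then $\Delta=(\tau-1)/(\tau+1)>0$. Since $\Delta>0$ implies $\gamma<1$, the matrix $\mathcal K(G)$ is positive definite. Hence $\mathcal Z(\Gamma)\preceq\mathcal Z(G)$, and the numbers (3.10) are at most $\lambda_+$. $\square$

We now construct matrices which approach these bounds. They are periodic, and the two ends of each partition are joined by a single scalar chain.

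**Lemma 3.8.** *Let $k\ge2$ and $s=\pm1$. Let $X=\operatorname{diag}(\xi_1,\xi_2)$ with $|\xi_j|<1/\theta$, and let $c\in\mathbb R^2$ satisfy $Xc\ne0$ and*

$$
c^T(I\pm\theta X)^{-1}c\le1. \tag{3.11}
$$

*Then the denominator in*

$$
\lambda=1+s\,\frac{\sum_jc_j^2\xi_j^2/(1+\xi_j)}{\tau+s-s\sum_jc_j^2(2+\xi_j)/(1+\xi_j)} \tag{3.12}
$$

*is positive. For every $\delta>0$ there is an $A\in\mathcal C(\kappa,q,k)$, with eigenvalues in $[1-1/\theta,1+1/\theta]$, such that*
$$
\lambda_{\min}(ZA)<\lambda+\delta\qquad\text{and}\qquad\lambda_{\max}(ZA)>\lambda-\delta.
$$

*Proof.* Let $M=I-cc^T$. By (3.11), $M\pm\theta X\succeq0$. Choose $c_\perp\neq0$ orthogonal to $c$, write $\theta=\cosh t$, and set

$$
\nu=\frac{\sinh((q-1)t)}{(\tau+s)\sinh t}.
$$

Each partition will consist of $q$ vectors $z_1,\dots,z_q\in\mathbb R^2$. Put $\zeta_1=-s\,c^Tz_1$ and $\zeta_j=c^Tz_j$ for $j\ge2$. Let every $A_i$ be the matrix of the quadratic form

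$$
z_1^TMz_1+z_q^TMz_q+\sum_{j=2}^{q-1}(c_\perp^Tz_j)^2+\nu\sum_{j=1}^{q-1}\bigl(\theta\zeta_j^2+\theta\zeta_{j+1}^2-2\zeta_j\zeta_{j+1}\bigr). \tag{3.13}
$$

Couple the last subblock of each partition to the first subblock of the next by $X$.

The resulting matrix $A$ has positive definite diagonal subblocks. It is $\theta$-dominant, because it is a sum of positive semidefinite block diagonal terms, terms of the last sum in (3.13), and copies of $\left[\begin{smallmatrix}M&X\\X&M\end{smallmatrix}\right]$.

We compute its Schur complement by minimizing (3.13) over the interior. The minimizer satisfies $c_\perp^Tz_j=0$ and $\zeta_{j-1}-2\theta\zeta_j+\zeta_{j+1}=0$ for $1<j<q$. Hence

$$
\zeta_j=\frac{\zeta_1\sinh((q-j)t)+\zeta_q\sinh((j-1)t)}{\sinh((q-1)t)},
$$

and the last term of (3.13) becomes $(\tau\zeta_1^2+\tau\zeta_q^2-2\zeta_1\zeta_q)/(\tau+s)$. Thus every diagonal block of $\hat D$ equals

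$$
\begin{bmatrix}I-G&G\\G&I-G\end{bmatrix},\qquad G=\frac{s\,cc^T}{\tau+s}.
$$

Suppose that the right-hand side has the same value $f\in\mathbb R^2$ at every end. The solution on one partition is then $(f,f)$. The solution on two adjacent partitions is $(b,a,a,b)$, where

$$
\left(\begin{bmatrix}I+X&0\\0&I\end{bmatrix}-\frac s{\tau+s}\begin{bmatrix}c\\-c\end{bmatrix}\begin{bmatrix}c\\-c\end{bmatrix}^T\right)\begin{bmatrix}a\\b\end{bmatrix}=\begin{bmatrix}f\\f\end{bmatrix}.
$$

This matrix is positive definite, since it represents half the quadratic form of $\hat A$ on the vectors $(b,a,a,b)$. Its determinant is a positive multiple of the denominator $m$ in (3.12), so $m>0$. With $x=(I+X)^{-1}c-c\ne0$, the Sherman–Morrison formula gives

$$
a+b-f=(I+X)^{-1}f+\frac sm\,xx^Tf.
$$

For $f=(I+X)x$ the right side is $\lambda x$.

Now let $\mathbf x=(x,\dots,x)$, with $2p$ components. The vector $\hat A\mathbf x$ equals $(I+X)x$ at every end except the first and the last. Consequently $\hat Z\hat A\mathbf x$ equals $\lambda x$ at both ends of partitions $3,\dots,p-2$. Its remaining components are independent of $p$ for $p\ge5$. Therefore

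$$
\frac{\mathbf x^T\hat A\hat Z\hat A\mathbf x}{\mathbf x^T\hat A\mathbf x}=\lambda+O(1/p).
$$

This Rayleigh quotient lies between the extreme eigenvalues of $ZA$.

It remains to put $A$ into the required class. Scale its diagonal subblocks to the identity. By Lemma 3.1 its eigenvalues then lie in $[1-1/\theta,1+1/\theta]$. Extend every subblock by an uncoupled identity matrix of order $k-2$. Finally, successive LQ factorizations give a block diagonal orthogonal similarity which makes all superdiagonal subblocks lower triangular. The half bandwidth is then $k$. These operations change the spectrum of $ZA$ only by adding copies of 1. $\square$

**Theorem 3.9.** *For all $\kappa>1$, $q\ge2$, and $k\ge2$,*

$$
\inf_{A\in\mathcal C(\kappa,q,k)}\lambda_{\min}(ZA)=\lambda_-,\qquad
\sup_{A\in\mathcal C(\kappa,q,k)}\lambda_{\max}(ZA)=\lambda_+.
$$

*Proof.* Let $s=\pm1$, $\varepsilon>0$, and $|\beta|\le1$. Suppose that

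$$
\xi_j^2h_\beta(\xi_j)\ge\varepsilon\bigl[(\tau+s)(1+\xi_j)-s(2+\xi_j)h_\beta(\xi_j)\bigr] \tag{3.14}
$$

at two points $-1/\theta<\xi_1<0<\xi_2<1/\theta$. Choose positive weights with $\omega_1+\omega_2=1$ and $\omega_1\xi_1+\omega_2\xi_2=0$, and let $c_j^2=\omega_j(1-\theta^2\xi_j^2)$. Then (3.11) holds with equality, and $\sum_jc_j^2/h_\beta(\xi_j)=1$. Multiply (3.14) by $c_j^2/((1+\xi_j)h_\beta(\xi_j))$ and add. The number (3.12) then satisfies

$$
s(\lambda-1)\ge\varepsilon. \tag{3.15}
$$

For $s=1$, Lemma 3.6 provides such points with $\varepsilon=\lambda_+-1$. Lemma 3.8 and Theorem 3.7 now give the formula for the supremum.

For $s=-1$, condition (3.14) says that $F(\beta,\xi_j)\ge\varepsilon$. Fix $0<\varepsilon<1-\lambda_-$, and for $0<|\xi|<1/\theta$ let

$$
\Omega_\xi=\{\beta\in[-1,1]:F(\beta,\xi)\le\varepsilon\}.
$$

By (3.3) these compact sets have empty intersection, so finitely many of them do. A nonempty $\Omega_\xi$ is an interval which contains $-1$ if $\xi<0$ and contains $1$ if $\xi>0$. There are two cases.

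If all the sets are nonempty, then $\Omega_{\xi_1}$ and $\Omega_{\xi_2}$ are disjoint for some $\xi_1<0<\xi_2$. Any $\beta$ between them satisfies (3.14) at both points, and (3.15) follows.

If some $\Omega_\xi$ is empty, take $\beta=\operatorname{sign}\xi$, $X=\operatorname{diag}(\xi,0)$, $c_1^2=h_\beta(\xi)=1-\theta|\xi|$, and $c_2=0$. Then (3.11) holds, and (3.12) gives $1-\lambda=F(\beta,\xi)>\varepsilon$.

In both cases the infimum is at most $1-\varepsilon$ by Lemma 3.8. Let $\varepsilon\uparrow1-\lambda_-$ and apply Theorem 3.7. $\square$

When the partitions are large, a single equation gives both endpoints.

**Theorem 3.10.** *If $\tau\ge3\sqrt\kappa$, then $\lambda_-$ is the largest root of (3.1) in $(0,1)$.*

*Proof.* Suppose that a root $1-\varepsilon\in(0,1)$ satisfies (3.8). Lemma 3.6 gives a $\beta$ such that $F(\beta,\xi)\le\varepsilon$, with equality at $\xi_1<0<\xi_2$. Increasing $\beta$ increases $F(\beta,\xi_1)$, and decreasing $\beta$ increases $F(\beta,\xi_2)$. Hence $1-\varepsilon=\lambda_-$.

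Let $\varepsilon_0=r^2/(\tau-1)$ and $\alpha=\theta/2+\sigma$. Since $\tau-1\ge2\sqrt\kappa\ge2\theta/\sigma$, we have $\varepsilon_0\le r^2\sigma/(2\theta)$. We also have $r\alpha\le3/4$, and

$$
r\le w(1-\varepsilon)\le r+\alpha\varepsilon,\qquad0\le\varepsilon\le\varepsilon_0.
$$

Therefore

$$
w(1-\varepsilon_0)^2\le r^2+\bigl(\tfrac32+\tfrac9{32}\bigr)\varepsilon_0<(\tau+1)\varepsilon_0.
$$

As $w(1)>0$, equation (3.1) has a root $1-\varepsilon$ with $0<\varepsilon<\varepsilon_0$. Every such root satisfies (3.8), because $\alpha+\frac12\le1/r$ gives

$$
w(1-\varepsilon)+\frac\varepsilon2\le r+\frac{\varepsilon_0}r<r\Bigl(1+\frac\sigma\theta\Bigr)=\frac1\theta.\qquad\square
$$

The restriction $k\ge2$ in Theorem 3.9 is necessary. If $A$ is tridiagonal, then a diagonal sign change makes $J$ entrywise nonpositive. The inverses of $D$, $A_o$, and $A_e$ are then entrywise nonnegative, and so is

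$$
I-ZA=D^{-1}J_oA_o^{-1}J_e+D^{-1}J_eA_e^{-1}J_o.
$$

Its spectral radius is an eigenvalue, and is therefore less than 1 by Theorem 3.7. Thus the eigenvalues of $ZA$ are less than 2 when $k=1$. In contrast, (3.2) shows that

$$
\lambda_+\to3\quad\text{as }\kappa\to\infty\text{ with }q\text{ fixed}, \tag{3.16}
$$

because $\sigma\to0$ and $\tau\to1$.

## 4. Error analysis

In this section we apply the spectral bounds to a single solve, to iterative refinement, and to preconditioning. Let $\|x\|_A=(x^TAx)^{1/2}$ and

$$
\rho=\max\{\lambda_+-1,\ 1-\lambda_-\}.
$$

**Theorem 4.1.** *Let $A\in\mathcal C(\kappa,q,k)$, $Ax=f$, and $y=Zf$. Then*
$$
\|x-y\|_A\le\rho\|x\|_A,
$$
*and for $k\ge2$ no smaller constant is valid for the whole class. Moreover,*

$$
\rho\le\min\left\{2r^q,\ \frac{2r^{q+1}}{(1-r^{q-1})^2}\right\}, \tag{4.1}
$$

*and $\rho\sim2r^{q+1}$ as $q\to\infty$ with $\kappa$ fixed.*

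*Proof.* The matrix $I-ZA$ is self-adjoint in the $A$ inner product. The first statement therefore follows from Theorems 3.7 and 3.9.

The second term in (4.1) equals $r^2/(\tau-1)$. By (3.2),
$$
(\tau-1)(\lambda_+-1)=w(\lambda_+)^2\le r^2.
$$
It follows that $\lambda_+\to1$ and $w(\lambda_+)\to r$ as $q\to\infty$, so $\lambda_+-1\sim2r^{q+1}$. For the lower endpoint take $\beta=-1/\theta$. The identity

$$
r^2(1-\xi^2)-\xi^2(1-\theta^2\xi^2)=(\theta\xi^2-r)^2
$$

and (3.4) give, for $0<|\xi|<1/\theta$,

$$
\frac1{F(\beta,\xi)}=\frac{(\tau-1)(1-\xi^2)}{\xi^2(1-\theta^2\xi^2)}+\frac{2+\xi}{\xi^2}\ge\frac{\tau-1}{r^2}+\theta(2\theta-1). \tag{4.2}
$$

This proves the second bound in (4.1) and the asymptotic formula.

It remains to show that $\rho\le2r^q$. Let $z=r^{1-q}$. From (4.2) and $2r\theta=1+r^2$ we obtain

$$
\frac{2r^2}{1-\lambda_-}-rz\ \ge\ (1-r)z+\frac1z-(1-r)(1+2r+r^3)\ \ge\ 2\sqrt{1-r}-(1-r)(1+3r).
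$$

The last expression is nonnegative, because $(1+3r)\sqrt{1-r}\le16/9$. Hence $1-\lambda_-\le2r^q$.

Now let $u=r^q\le r^2$. We have $\sqrt{1+2u}\ge1+u-u^2/2$ and $\sigma u^2/2\le(1-r^2)r^3/4\le\sqrt r-r$. Therefore

$$
w(1+2u)\le r-\frac ur+\frac{\sigma u^2}2\le\sqrt r-\frac u{\sqrt r}=\sqrt{2u(\tau-1)}.
$$

By (3.2), $\lambda_+\le1+2u$. $\square$

One application of the algorithm thus satisfies the classical error bound for $q$ steps of the conjugate gradient method, whatever the number of partitions.

Suppose that $A$ is symmetric, has a positive diagonal, and is diagonally dominant with degree $d>1$. Diagonal scaling puts its eigenvalues in $[1-1/d,1+1/d]$, so we may take $\theta=d$. The relative error in the energy norm is then at most $2(d+\sqrt{d^2-1})^{-q}$. This may be compared with the rate $d^{-q}$, which is tight for the truncation error in the infinity norm without symmetry [11].

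We turn to iterative refinement with a damping parameter $\omega>0$,

$$
x^{(m+1)}=x^{(m)}+\omega Z\bigl(f-Ax^{(m)}\bigr). \tag{4.3}
$$

The function

$$
\psi_q(\theta)=\sqrt{2(\theta^2-1)}+\sqrt{\mathcal T_{q-1}(\theta)-1}-\theta/2
$$

increases strictly from $-1/2$ to $\infty$ on $[1,\infty)$. Let $\theta_q$ be its zero, and let $\kappa^*(q)=(\theta_q+1)/(\theta_q-1)$.

**Theorem 4.2.** *Let $q\ge2$.*

1. *If $\omega\le2/3$, then (4.3) converges for every $\kappa$ and every $A\in\mathcal C(\kappa,q,k)$. For $k\ge2$ this fails for every $\omega>2/3$.*
2. *Let $\omega=1$. If $\kappa<\kappa^*(q)$, then (4.3) converges for every $A\in\mathcal C(\kappa,q,k)$. If $\kappa>\kappa^*(q)$ and $k\ge2$, then it diverges for some matrix in this class and some initial vector.*
3. *As $q\to\infty$, $\kappa^*(q)\sim(2q/\ln2)^2$.*

*Proof.* By Theorem 3.7 the iteration converges on the whole class if $\omega\lambda_+<2$. By Theorem 3.9 it can diverge if $\omega\lambda_+>2$ and $k\ge2$. The first statement now follows from $\lambda_+<3$ and (3.16).

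We have $\psi_q(\theta)=\sqrt{\tau-1}-w(2)$. By (3.2), this number has the same sign as $2-\lambda_+$. Since $\theta$ is a decreasing function of $\kappa$, the second statement follows.

For each fixed $\theta>1$ we have $\psi_q(\theta)\to\infty$, so $\theta_q\to1$. The equation $\psi_q(\theta_q)=0$ then gives $\mathcal T_{q-1}(\theta_q)\to5/4$. For the corresponding values of $r$ this means that $r^{1-q}\to2$. Since $\ln(1/r)\sim2/\sqrt\kappa$, the third statement follows. $\square$

By Theorem 3.7, $Z$ is always an admissible preconditioner for the conjugate gradient method. The next theorem gives its worst-case effect on the condition number.

**Theorem 4.3.** *For $k\ge2$ the supremum of $\lambda_{\max}(ZA)/\lambda_{\min}(ZA)$ over $\mathcal C(\kappa,q,k)$ is $\lambda_+/\lambda_-$. As $\kappa\to\infty$ with $q$ fixed,*

$$
\frac{\lambda_+}{\lambda_-}\sim\frac{3\kappa}{2(q-1+\sqrt3)^2}.
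$$

*Proof.* The direct sum of two matrices from Lemma 3.8 belongs to the class, and its matrix $Z$ is the direct sum of theirs. Both endpoints can therefore be approached simultaneously.

Let $\delta=\theta-1\sim2/\kappa$, so that $\tau-1\sim(q-1)^2\delta$. For $\xi<0$ the function $F$ is smallest at $\beta=-1$. With $h=1+\theta\xi\in(0,1)$ we have

$$
\frac1{F(-1,\xi)}-1=\frac{\delta+h}{\theta\xi^2}\Bigl(\frac{\tau-1}h+2-\xi\Bigr).
$$

This expression is at least $2h$, and it is $O(\delta)$ at $h=\delta$. To find its infimum we may thus assume $h=O(\delta)$, in which case $\xi=-1+O(\delta)$. The infimum is therefore asymptotic to

$$
\min_{h>0}\,(\delta+h)\Bigl(\frac{\tau-1}h+3\Bigr)=\bigl(\sqrt{\tau-1}+\sqrt{3\delta}\bigr)^2\sim(q-1+\sqrt3)^2\delta,
$$

where the minimizer is $O(\delta)$. For $\xi\ge0$ we have $F\le1/3$ by (3.4), so these points do not affect (3.3) when $\delta$ is small. Hence $\lambda_-\sim2(q-1+\sqrt3)^2/\kappa$, and (3.16) completes the proof. $\square$

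## 5. Numerical examples

The numbers in this section are evaluations of the formulas above, not measurements from an implementation.

**5.1. Divergence of iterative refinement.** For $q=2$ we have $\tau=\theta$ and $\kappa^*(2)\approx69.6$. Let $\kappa=201$, so that $\theta=1.01$. Equation (3.2) gives $\lambda_+\approx2.341$. The data

$$
s=1,\qquad X=\operatorname{diag}(-0.8,\ 0.15),\qquad c=(0.235,\ 0.905)^T
$$

satisfy (3.11), and (3.12) gives $\lambda\approx2.307$. With sufficiently many partitions, Lemma 3.8 produces a pentadiagonal positive definite matrix for which each undamped refinement step multiplies a suitable error by more than 1.3 in norm.

**5.2. A matrix which is not strictly diagonally dominant.** The third matrix in [11, Table 5.3] has order $10^5$, half bandwidth 50, unit diagonal, and all other entries in the band equal to $0.01$. It is a Toeplitz matrix with symbol

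$$
0.99+0.01\,\frac{\sin(101t/2)}{\sin(t/2)},\qquad|t|\le\pi.
$$

The quotient is at most 101. It is nonnegative for $|t|\le2\pi/101$, and elsewhere it is at least $-1/\sin(\pi/101)>-32.2$. The eigenvalues therefore lie in $[0.668,2]$, and we may take $\kappa=3$. For partitions of nearly equal size, Theorem 4.1 gives the following bounds on the relative error in the energy norm.

| $p$ | $q$ | bound (4.1), rounded |
|---|---|---|
| 64 | 31 | $1.0\cdot10^{-18}$ |
| 128 | 15 | $1.4\cdot10^{-9}$ |
| 256 | 7 | $5.3\cdot10^{-5}$ |

For $p\le64$ the effect of truncation is thus below the double precision unit roundoff for every right-hand side. The estimate in [11] does not apply to this matrix.

## 6. Conclusion

For positive definite matrices with half bandwidth $k\ge2$ and partitions of dimension at least $2k$, we have found the exact worst-case spectral interval of the truncated SPIKE preconditioner. It determines the optimal bound on the error in the energy norm, the worst preconditioned condition number, and the threshold beyond which iterative refinement can diverge. Damping by $2/3$ always restores convergence.

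The bounds remain valid for tridiagonal matrices, but we have not determined the optimal interval in that case. Rounding errors are outside our analysis.
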